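# The Cost of Selective Separation by Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirksen, Genzel, Jacques and Stollenwerk showed that two random ReLU layers make any two bounded classes at distance $\delta$ linearly separable. Their proof gives more: each point of one class activates an output neuron that is silent on the whole other class. We determine the width that this requires. For first-layer biases in $[-\lambda,\lambda]$, it is $N^{\Theta(\lambda/\delta)}$ for $N$ points and $\exp(\Theta(\lambda\omega^2/\delta^3))$ for sets of Gaussian mean width $\omega$. Both previous exponents carried a factor $\lambda^6\delta^{-8}$. Our lower bounds hold for explicit sets and for every width of the first layer. We also obtain matching bounds for sparse readouts and for readouts that vanish on one class. Further wide layers lower the exponent only gradually, and we compute its leading constant at every depth. In contrast, one further layer of constant width makes the network size polynomial in $N/\delta$.

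**Keywords:** random neural networks, hyperplane separation, lower bounds, selective neurons, Gaussian mean width

## 1 Introduction

A network whose weights are drawn at random and never trained can be a useful feature map (Rahimi and Recht, 2008). It can even contain single neurons that respond to one category of inputs (Baek et al., 2021). Dirksen et al. (2022a) gave a geometric explanation of the first phenomenon: two random ReLU layers make any two bounded classes at positive distance linearly separable. Their argument works by finding neurons of the second kind. The width it requires contains an exponential term, which they expected to be improvable. This article determines how far it can be improved for the form of separation that they establish.

**Problem 1.** Let $\mathcal X^-,\mathcal X^+$ be subsets of the Euclidean unit ball $\mathbb B^d$ that are *$\delta$-separated*, that is, at distance at least $\delta$. A network $F:\mathbb R^d\to\mathbb R^{\hat n}$ separates them *selectively* if for every $x\in\mathcal X^-$ there is an output neuron $i$ with
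$$[F(x)]_i>0\qquad\text{and}\qquad [F(y)]_i=0\quad\text{for all }y\in\mathcal X^+ .$$

> *How wide must a random network be in order to separate the classes selectively?*

Under selective separation, the sum of all neurons that are silent on $\mathcal X^+$ vanishes on $\mathcal X^+$ and is positive on $\mathcal X^-$. A classifier is thus obtained merely by deleting neurons. This is the readout constructed by Dirksen et al. (2022a, Lem. 24 and proof of Thm. 10), so their guarantees are upper bounds for Problem 1.

We also consider two notions that allow arbitrary real output weights:

- *$k$ output neurons separate* the classes if some linear combination of them is strictly larger at each point of $\mathcal X^-$ than at each point of $\mathcal X^+$.
- $F$ separates the classes *exactly* if some affine function of $F$ vanishes on $\mathcal X^+$ and is positive on $\mathcal X^-$.

Our lower bounds cover these notions. They do not cover unrestricted readouts, for which much smaller widths can suffice (see Section 1.5). The network model is that of Dirksen et al. (2022a).

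**Definition 1.** Let $\sigma(t)=\max\{t,0\}$. A *random ReLU layer* of width $n$ and maximal bias $\lambda\ge0$ is a map $\Phi(x)=\sqrt{2/n}\,\sigma(Wx+b)$. Here $W$ is a standard Gaussian matrix with $n$ rows, and $b$ is independent of $W$ and uniform on $[-\lambda,\lambda]^n$.

Unless stated otherwise, $F=\hat\Phi\circ\Phi$ consists of two independent layers with widths $n,\hat n$ and maximal biases $\lambda,\hat\lambda$. We assume $0<\delta\le1/2$ and $0<\eta<1$, and we write
$$K=\lambda/\delta .$$
The letters $c,C$ stand for suitably small, respectively large, positive absolute constants.

### 1.1 Finite Sets and Sparse Readouts

The hard instance is a cross-polytope and its center:
$$\mathcal X^-=\{0\},\qquad \mathcal X^+=\{\pm\delta e_1,\dots,\pm\delta e_N\}\subset\mathbb R^N. \tag{1}$$

**Theorem 2 (Finite sets).** Let $\lambda\ge C$ and $N\ge K^3$.

(i) Let $\mathcal X^\pm\subset\mathbb B^d$ be $\delta$-separated, with at most $2N$ points each. If
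$$n\ge CK\log(N/\eta),\qquad \hat\lambda\ge C\big(\lambda+\delta\sqrt{\log N}\big),\qquad \hat n\ge \tfrac{\hat\lambda}{\lambda}\,N^{CK}\log(e/\eta),$$
then $F$ separates them selectively with probability at least $1-\eta$.

(ii) If $n\le cK\log N$ or $\hat n\le N^{cK}$, then $F$ separates the sets (1) selectively with probability at most $N^{-c}$. This holds for every value of $\hat\lambda$ and of the other width.

For the smallest admissible $\hat\lambda$, the factor $\hat\lambda/\lambda$ can be absorbed into $N^{CK}$. The optimal widths are therefore $n\asymp K\log N$ and $\hat n=N^{\Theta(K)}$. Dirksen et al. (2022a, Thm. 2) require $n\gtrsim K^8\log N$ and an exponent of order $\lambda^6\delta^{-8}\log K$. So the exponent can be reduced substantially, but it cannot be made independent of $\delta$.

Combining several neurons with trained weights divides the exponent by their number.

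**Theorem 3 (Sparse readouts).** Let $\lambda\ge C$, $N\ge K^3$, $n\ge CK\log N$ and $k\log(2k)\le c\log N$.

(i) Let $\mathcal X^\pm\subset\mathbb B^d$ be $\delta$-separated with $|\mathcal X^-|=1$ and $|\mathcal X^+|\le 2N$. If $\hat\lambda\ge2\lambda$ and $\hat n\ge(\hat\lambda/\lambda)N^{CK/k}$, then with probability at least $0.9$ some $k$ output neurons separate them.

(ii) If $\hat n\le N^{cK/k}$, then the probability that some $k$ output neurons separate the sets (1) is at most $N^{-c}+N^{-cK/k}$.

### 1.2 General Sets

The *mean width* of a bounded set $T$ is $\mathrm w(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle$, where $g$ is a standard Gaussian vector.

**Theorem 4 (General sets).** Let $\lambda\ge C$ and $\omega\ge5\delta\sqrt{\log K}$.

(i) Let $\mathcal X^\pm\subset\mathbb B^d$ be $\delta$-separated with $\mathrm w(\mathcal X^-\cup\mathcal X^+)\le\omega$. If
$$n\ge C\Big(\frac{\lambda\omega^2}{\delta^3}+K\log\frac1\eta\Big),\qquad\hat\lambda\ge C(\lambda+\omega),\qquad \hat n\ge\frac{\hat\lambda}{\lambda}\exp\Big(\frac{C\lambda\omega^2}{\delta^3}\Big)\log\frac e\eta,$$
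then $F$ separates them selectively with probability at least $1-\eta$.

(ii) In a suitable dimension there is such a pair of sets with the following property. If $n\le c\lambda\omega^2/\delta^3$ or $\hat n\le\exp(c\lambda\omega^2/\delta^3)$, then $F$ separates them exactly with probability at most $\exp(-c\omega^2/\delta^2)$. This holds for every $\hat\lambda>0$ and every value of the other width.

Part (i) replaces the exponent $(\omega^2+\lambda^2)\lambda^6\delta^{-8}\log K$ of Dirksen et al. (2022a, Thm. 4). It also removes their condition on the difference cones of the two classes. Part (ii) applies to every readout that vanishes on $\mathcal X^+$, however many neurons it uses and however large its weights are.

### 1.3 Beyond Two Layers

Now let $F=\hat\Phi\circ\Phi_L\circ\dots\circ\Phi_1$, where $\Phi_l$ has width $n_l$ and maximal bias $\lambda_l\ge0$. Put $q_0=1$ and $q_l=q_{l-1}+\lambda_l^2/3$. Let $\kappa_l$ be the density at zero of the sum of an $\mathsf N(0,q_{l-1})$ variable and an independent uniform variable on $[-\lambda_l,\lambda_l]$. Then $\kappa_l\asymp q_l^{-1/2}$. Define
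$$\kappa=\sum_{l=1}^L\kappa_l,\qquad \gamma=\frac{4(\sqrt2-1)}{3\sqrt{2\pi}},\qquad \beta=\frac1{\gamma\kappa\delta+\delta^2/4},\qquad \Lambda=\frac{2Lq_L}{\delta}.$$

**Theorem 5 (Wide layers).** For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ for which the following statements hold whenever $N\ge\Lambda^{C_\varepsilon}$ and $\min_l n_l\ge\Lambda^{C_\varepsilon}\log N$.

(i) Let $\mathcal X^\pm$ be $\delta$-separated subsets of the unit sphere with at most $N$ points in total. If $\hat\lambda\ge\Lambda^{C_\varepsilon}\sqrt{\log N}$ and $\hat n\ge\hat\lambda N^{(1+\varepsilon)\beta+C_\varepsilon}$, then $F$ separates them selectively with probability at least $1-1/N$.

(ii) There is such a pair, depending only on $N$ and $\delta$, that $F$ separates selectively with probability at most $1/N$ if $\hat n\le N^{(1-\varepsilon)\beta-C_\varepsilon}$. This holds for every $\hat\lambda$.

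If all $\lambda_l$ equal $\lambda\in[1,1/\delta]$, then $\beta\asymp\lambda/(\delta\sqrt L)$. If all $\lambda_l$ vanish, then
$$\beta=\big(1+O(\delta/L)\big)\,\frac{3\pi(1+\sqrt2)}{2L\delta}.$$
Since $\kappa\le L$, a bounded exponent always requires at least of order $1/\delta$ wide layers. A narrow layer is far more effective.

**Theorem 6 (One narrow layer).** Let $\mathcal X^\pm\subset\mathbb B^d$ be $\delta$-separated. In each of the following cases, three random ReLU layers separate the sets selectively with probability at least $0.9$. The widths and maximal biases depend only on the parameters named.

(i) If the sets have at most $N$ points in total, a first layer of width $20$ and $(N/\delta)^C$ neurons in all suffice.

(ii) If $\mathrm w(\mathcal X^-\cup\mathcal X^+)\le\omega$ and $\omega\ge\delta$, a first layer of width $\lceil C\omega^2/\delta^2\rceil$ and $\exp(C\omega^2\delta^{-2}\log(1/\delta))$ neurons in all suffice.

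For small fixed $\delta$ and large $N$, two layers need $N^{c/\delta}$ neurons, and so do three wide layers. Narrowing the first of the three layers reduces this to $N^{C}$.

**Remark 7.** Let $\mathcal X^-=\{\delta e_1\}$ and $\mathcal X^+=\{\delta e_2,\dots,\delta e_N\}$. The mean width of their union is at most $\delta\sqrt{2\log N}$. By permutation symmetry, a neuron at any depth is active at $\delta e_1$ alone with probability at most $1/N$. Selective separation with probability $1/2$ therefore needs $\hat n\ge N/2$. Among all depths, Theorem 6(i) is thus optimal in $N$ up to the power, and Theorem 6(ii) is optimal up to a factor $C\log(1/\delta)$ in the exponent.

### 1.4 Proof Strategy

Fix $x\in\mathcal X^-$. At scale $\delta$ around $x$, only about $n/K$ first-layer neurons act nonlinearly. A second-layer neuron is selective for $x$ only if its weights on these few neurons outweigh the linear fluctuations caused by all the others.

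For the upper bound, we use the neurons that are *barely* inactive at $x$. Their indicator vector has correlation of order $K^{-1/2}$ with every increment $\Phi(y)-\Phi(x)$, $y\in\mathcal X^+$. Shifting a Gaussian weight vector by about $\sqrt{K\log N}$ against this direction overcomes all $N$ fluctuations. The cost in probability is $N^{-CK}$.

For the lower bound, we condition on the *second* layer. The points $\delta e_j$ read independent columns of the first weight matrix, so they provide $N$ independent trials. A small shift of one column shows that each trial spoils the neuron with probability at least $cN^{-1/2}$. The exception is a weight vector that is unusually aligned with the mean increment, and this has probability $N^{-cK}$. No infinite-width limit is involved.

Wide layers add up their nonlinear effects, and $\kappa$ measures the total. A narrow layer confines the linear fluctuations to a few dimensions, where they can all be small at once.

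### 1.5 Related Literature

**Linear separation by random layers.** The model, the two-step scheme and the use of inactive neurons as a mask are due to Dirksen et al. (2022a). Ghosal et al. (2022) showed that one layer suffices for ordinary linear separation. Their dimension-free bound has an exponent of order at least $\omega^2\delta^{-4}\log(1/\delta)$. One layer cannot separate selectively when $\mathcal X^-$ meets the convex hull of $\mathcal X^+$. Liu and Yang (2026) treat unions of convex cells and prove width lower bounds that are quadratic in a mean width.

**Memorization.** Becchetti et al. (2026) show that $O(N/\theta)$ bias-free random neurons with an unrestricted readout interpolate $N$ points whose pairwise angles lie in $[\theta,\pi-\theta]$. Dirksen et al. (2024) keep the first layer random and construct selective neurons from the data, at most one per point. Theorem 2 gives the price of drawing these neurons at random.

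**Pruning.** Malach et al. (2020) and Ferré et al. (2026) prove limitations of neuron pruning when one hidden layer must approximate a target ReLU. Theorem 3 concerns two hidden layers, and it asks only for correct labels on finitely many points.

**Random hyperplanes.** Gorban and Tyukin (2017) separate a random point from other random points by a chosen hyperplane. Schavemaker (2025) studies the separation of two balls by partly random hyperplanes. The order $\omega^2/\delta^3$ also governs uniform hyperplane tessellations (Dirksen et al., 2022b), where it counts hyperplanes.

**Deep kernels.** The distance recursion in Section 6 and its concentration at finite width are familiar (Cho and Saul, 2009; Daniely et al., 2016). So are its term of order $3/2$ and the resulting decay with depth (Hayou et al., 2019). We prove the versions needed for uniform biases.

### 1.6 Overview and Notation

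Section 2 states the two main results, and Section 3 collects Gaussian tools. Sections 4 and 5 prove the main results. Section 6 proves Theorem 5, and Section 7 derives the other theorems above.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, $[n]=\{1,\dots,n\}$, and $G$ for a standard normal variable. The rows of $W$ and $\hat W$ are $w_i$ and $\hat w_a$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. The values of $c$ and $C$ may differ between occurrences.

## 2 Main Results and Local Complexity

All our two-layer lower bounds come from one statement, in which $\delta$ may be any positive number.

**Theorem 8 (Main lower bound).** Let $K\ge C$, $N\ge K^3$, $k\log(2k)\le c\log N$ and $\hat\lambda\ge0$. For the sets (1) and an absolute constant $c_0\in(0,1]$:

(i) If $n\le c_0K\log N$, then with probability at least $1-N^{-1/4}$ the point $\Phi(0)$ is the midpoint of two points of $\Phi(\mathcal X^+)$. In that case no single output neuron separates the classes.

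(ii) If $n\ge c_0K\log N$ and $\hat n\le N^{cK/k}$, then the probability that some $k$ output neurons separate the classes is at most $N^{-c}+N^{-cK/k}$.

The upper bounds depend on how large $\mathcal X^+$ appears from the points of $\mathcal X^-$. Put $c_*=10^{-5}$.

**Definition 9 (Local complexity).** The classes have *local complexity* $(M,\alpha)$, where $\alpha\ge1$, if there are points $x_1,\dots,x_M\in\mathcal X^-$ such that the sets $\mathcal X^-_l=\mathcal X^-\cap\mathbb B(x_l,c_*\delta)$ cover $\mathcal X^-$ and
$$\mathrm w\big((\mathcal X^+\cup\mathcal X_l^-)\cap\mathbb B(x_l,r)\big)\le\alpha r\qquad\text{for all } l\in[M],\ r\ge\delta .$$

**Theorem 10 (Main upper bound).** Let $\lambda\ge C$, and let $\mathcal X^\pm\subset\mathbb B^d$ be $\delta$-separated with local complexity $(M,\alpha)$. Each of the following conditions ensures selective separation with probability at least $1-\eta$:

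(i) $\ n\ge CK\big(\alpha^2+\log\frac{KM}\eta\big)$, $\ \hat\lambda\ge C(\lambda+\alpha\delta)$ and $\ \hat n\ge\frac{\hat\lambda}\lambda e^{CK\alpha^2}\log\frac{eM}\eta$.

(ii) $\ n\ge CK\big(d\log K+\log\frac1\eta\big)^2$, $\ \hat\lambda\ge C(\lambda+\delta\sqrt d)$ and $\ \hat n\ge\frac{\hat\lambda}\lambda K^{Cd}\log\frac e\eta$.

Part (i) keeps the asymmetry of Dirksen et al. (2022a, Thm. 10): the number of components of $\mathcal X^-$ enters only logarithmically. Part (ii) shows that the factor $K$ in the exponent is a high-dimensional effect.

## 3 Gaussian Tools and Separation by One Neuron

Besides the inequalities of Bernstein, Chernoff, Hoeffding and McDiarmid, we use the following facts. See Vershynin (2018) and Ledoux and Talagrand (1991) for (G1)–(G5), and Royen (2014) for (G6).

- **(G1)** If $f$ is real-valued and $\ell$-Lipschitz, then $\mathbb P(f(g)\ge\mathbb Ef(g)+t)\le e^{-t^2/(2\ell^2)}$.
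- **(G2)** An $\ell$-Lipschitz map increases mean width by a factor of at most $\ell$ (Sudakov–Fernique). A set $T$ contains at most $\exp(C\mathrm w(T)^2/r^2)$ points at mutual distance at least $r$ (Sudakov).
- **(G3)** If $T\subset r\mathbb B^d$ and $W$ is an $m\times d$ standard Gaussian matrix, then $\sup_{h\in T}\|Wh\|\le\mathrm w(T)+r(\sqrt m+\sqrt{2u})$ with probability at least $1-e^{-u}$ (Chevet–Gordon).
- **(G4)** For i.i.d. $\xi_i$ and independent random signs $\epsilon_i$, one has $\mathbb E\sup_f\sum_i(\mathbb Ef(\xi_i)-f(\xi_i))\le2\,\mathbb E\sup_f\sum_i\epsilon_if(\xi_i)$. The right side does not increase if every $f$ is replaced by $\varphi\circ f$ for a $1$-Lipschitz $\varphi$.
- **(G5)** For a centered Gaussian vector with unit variances, the probability that all coordinates are nonpositive is nondecreasing in the correlations (Slepian).
- **(G6)** Symmetric closed convex sets $E_j$ satisfy $\mathbb P(g\in\bigcap_jE_j)\ge\prod_j\mathbb P(g\in E_j)$.

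We also need two standard estimates for Gaussian shifts.

**Lemma 11.** Let $E\subset\mathbb R^n$ be a Borel set and $s\in\mathbb R^n$. Then $\mathbb P(g\in E)\ge e^{-\|s\|^2}\,\mathbb P(g+s\in E)^2$. If $E=-E$, then $\mathbb P(g+s\in E)\ge e^{-\|s\|^2/2}\,\mathbb P(g\in E)$.

**Proof.** We have $\mathbb P(g+s\in E)=e^{-\|s\|^2/2}\,\mathbb E[\mathbf 1_E(g)e^{\langle g,s\rangle}]$. Cauchy–Schwarz gives the first claim. For symmetric $E$, the factor $e^{\langle g,s\rangle}$ can be replaced by $\cosh\langle g,s\rangle\ge1$. ∎

**Lemma 12.** Let $A^\pm\subset\mathbb R^n$, $s\in\mathbb R^n$ and $\tau>0$, and let $E$ be a symmetric Borel set. Suppose that for every $g\in E$ the number $a=\inf_{z\in A^-}\langle g-s,z\rangle$ satisfies
$$\sup_{z\in A^+}\langle g-s,z\rangle\le a-\tau\qquad\text{and}\qquad|a|+\tau\le\hat\lambda .$$
Then a neuron of $\hat\Phi$ is positive on $A^-$ and zero on $A^+$ with probability at least $\frac{\tau}{2\hat\lambda}e^{-\|s\|^2/2}\,\mathbb P(g\in E)$.

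**Proof.** It suffices that the weight vector lies in $E-s$ and the bias in $(-a,-a+\tau]$. Apply Lemma 11. ∎

## 4 Proof of the Main Lower Bound (Theorem 8)

The rescaled biases $\bar b_i=b_i/\delta$ are uniform on $[-K,K]$. The columns $\xi_1,\dots,\xi_N$ of $W$ are independent standard Gaussian vectors, and they are independent of $(b,\hat W)$.

### 4.1 Narrow First Layers

If $|W_{ij}|\le|\bar b_i|$ for all $i$, then $\Phi$ is affine on the segment $[-\delta e_j,\delta e_j]$. Given $b$, these events are independent over $j$. Each has probability $p=\prod_i\chi(|\bar b_i|)$, where $\chi(t)=\mathbb P(|G|\le t)$.

The constant $C_0=\int_0^\infty(\chi(t)^{-1/2}-1)\,dt$ is finite. The probability that none of the events occurs is
$$\mathbb E(1-p)^N\le\mathbb E(Np)^{-1/2}\le N^{-1/2}(1+C_0/K)^n .$$
For $c_0=\min\{1,1/(4C_0)\}$ and $n\le c_0K\log N$, this is at most $N^{-1/4}$.

An output neuron is a monotone function of an affine function of $\Phi$. If the event occurs for $j$, its value at $0$ therefore lies between its values at $\pm\delta e_j$. This proves (i).

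### 4.2 Wide First Layers

We may assume $\hat n\ge k$, since $N^{cK/k}\ge2k$. Define
$$\phi_i(t)=\sigma(\bar b_i+t)-\sigma(\bar b_i),\qquad Y_a(\xi)=\sum_{i=1}^n\hat W_{ai}\,\phi_i([\xi]_i).$$
Then $\langle\hat w_a,\Phi(\delta e_j)-\Phi(0)\rangle=\delta\sqrt{2/n}\,Y_a(\xi_j)$. We show that the following holds outside an event of the stated probability:

$(\ast)$ For every $k$-element set $S\subset[\hat n]$ and all signs $(\epsilon_a)_{a\in S}$, there is a $j$ with $\epsilon_aY_a(\xi_j)>0$ for all $a\in S$.

This suffices. Given a linear combination of the neurons in $S$, let the $\epsilon_a$ be the signs of its coefficients. Since $\sigma$ is monotone, the combination is at least as large at $\delta e_j$ as at $0$.

**Step 1: The mean increment is short.** Put $m_i=\mathbb E_G\,\phi_i(G)=\mathbb E_G\,\sigma(G-|\bar b_i|)$. Then $0\le m_i\le e^{-\bar b_i^2/2}$, so $\mathbb Em_i^2\le1/K$ and $\mathbb Ee^{m_i^2}\le1+2/K$. Hence $\|m\|^2\le3n/K$ except with probability $e^{-n/K}\le N^{-c_0}$.

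Set
$$t=c_1\sqrt{n\log N/k},\qquad c_1=1/300 .$$
Given $\|m\|^2\le3n/K$, we have
$$|\langle\hat w_a,m\rangle|\le t\quad\text{for all }a\in[\hat n] \tag{2}$$
except with probability $2\hat nN^{-c_1^2K/(6k)}$.

**Step 2: Regularity.** Let $\hat W_S$ consist of the rows of $\hat W$ indexed by $S$. Call $S$ *regular* if $\|\hat W_S\|_{\rm op}\le2\sqrt n$ and
$$\sum_{i:\,\bar b_i\ge0}\big|[\hat W_S^{\mathsf T}\theta]_i\big|\ge\frac n{10}\qquad\text{for all unit vectors }\theta\in\mathbb R^k. \tag{3}$$
Note that $k\le\log N\le n/(c_0K)$, with $K$ large. By (G3), the norm bound fails with probability at most $e^{-n/8}$.

For fixed $\theta$, the left side of (3) is a sum of $n$ i.i.d. sub-Gaussian terms of mean $1/\sqrt{2\pi}>0.39$. It is therefore at least $0.3n$ except with probability $e^{-cn}$. Under the norm bound it is $2n$-Lipschitz in $\theta$. A $\frac1{10}$-net with at most $21^k$ points shows that $S$ is regular except with probability $e^{-c_2n}$, for an absolute constant $c_2>0$.

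**Step 3: One column.** Fix $(b,\hat W)$ satisfying (2), a regular set $S$, and signs $\epsilon_a$. Let $V$ be the set of vectors in $[-1,1]^n$ supported on $\{i:\bar b_i\ge0\}$. By the minimax theorem and (3),
$$\max_{v\in V}\min_{a\in S}\epsilon_a\langle\hat w_a,v\rangle=\min_{\theta}\sum_{i:\,\bar b_i\ge0}\Big|\sum_{a\in S}\theta_a\epsilon_a\hat W_{ai}\Big|\ge\frac n{10\sqrt k},$$
where $\theta$ ranges over probability vectors. Fix a maximizer $v$.

Let $\tau=\sqrt{\log N/(2n)}\le1$. If $\bar b_i\ge0$, the function $s\mapsto\mathbb E\phi_i(G+s)$ has derivative at least $\mathbb P(G>1)>1/10$ on $[-1,1]$. So there is $h\in[-\tau,\tau]^n$ with $\mathbb E\phi_i(G+h_i)=m_i+\tau v_i/10$ for all $i$. For a standard Gaussian vector $\xi$ and $a\in S$, it follows that
$$\mathbb E\,\epsilon_aY_a(\xi+h)\ge\frac{\tau n}{100\sqrt k}-t\ge t .$$
Each $Y_a$ with $a\in S$ is $2\sqrt n$-Lipschitz. By (G1) and the assumption on $k$,
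$$\mathbb P\big(\epsilon_aY_a(\xi+h)\le0\big)\le e^{-t^2/(8n)}=N^{-c_1^2/(8k)}\le\frac1{2k}.$$
Thus $\xi+h$ produces the prescribed signs with probability at least $1/2$. Since $\|h\|^2\le\frac12\log N$, Lemma 11 shows that $\xi$ itself produces them with probability at least $\frac14N^{-1/2}$.

**Step 4: All columns.** In the situation of Step 3, all $N$ columns fail with probability at most $e^{-\sqrt N/4}$. Altogether, $(\ast)$ fails with probability at most
$$N^{-c_0}+2\hat nN^{-c_1^2K/(6k)}+\hat n^k\big(N^{-c_0c_2K}+2^ke^{-\sqrt N/4}\big).$$
Choose $c$ small in terms of $c_0,c_1,c_2$. Since $\hat n\le N^{cK/k}$, the second term is at most $N^{-cK/k}$. Since $C\le K\le N^{1/3}$, the other terms sum to at most $N^{-c}$. ∎

## 5 Proof of the Main Upper Bound (Theorem 10)

### 5.1 The First Layer

Let $\mathcal R=\{\delta,2\delta,4\delta,\dots\}\cap[\delta,2]$ and $J=|\mathcal R|$, so that $2^J\le4/\delta\le K$. Fix $x\in\mathbb B^d$ and put
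$$z_i=\langle w_i,x\rangle+b_i,\qquad\Delta(h)=\Phi(x+h)-\Phi(x).$$
For $\rho\in\mathcal R$, define
$$I_\rho=\{i:-\rho\le z_i\le0\},\qquad v_\rho=\sqrt{\lambda/(n\rho)}\;\mathbf 1_{I_\rho}.$$
Then $\langle v_\rho,\Phi(x)\rangle=0$, and $\langle v_\rho,\Delta(h)\rangle\ge0$ for all $h$.

Let $\zeta_i\in[-\lambda,\lambda)$ be the reduction of $z_i$ modulo $2\lambda$. As is standard in dithering, the $\zeta_i$ are i.i.d. uniform and independent of $W$. Moreover, $|\zeta_i|\le|z_i|$.

**Lemma 13.** Let $\lambda\ge C$, $\alpha\ge1$ and $0\in T\subset2\mathbb B^d$. Suppose that $T_r=T\cap r\mathbb B^d$ satisfies $\mathrm w(T_r)\le\alpha r$ for all $r\ge\delta$. Let $u\ge\alpha^2$ and $n\ge CKu$. With probability at least $1-CJ^2e^{-u}$, the following hold for all $\rho\le\rho'$ in $\mathcal R$:

(a) $\|\Phi(x)\|\le\lambda$ and $\langle v_\rho,v_{\rho'}\rangle\le\sqrt{\rho/\rho'}$.

(b) $\langle v_\rho,\Delta(h)\rangle\ge\frac1{600}\sqrt{\rho/\lambda}\,\|h\|$ for all $h\in T$ with $\|h\|\ge\rho$.

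(c) $\langle v_\delta,\Delta(h)\rangle\le3c_*\delta/\sqrt K$ for all $h\in T_{c_*\delta}$.

(d) $\mathrm w(\Delta(T_{2\rho}))\le6\alpha\rho$.

**Proof.** We use $O(J^2)$ estimates, each of which fails with probability at most $2e^{-u}$.

(a) We have $\mathbb E\|\Phi(x)\|^2=\|x\|^2+\lambda^2/3$, so Bernstein's inequality gives the first claim. Let $I'_\rho=\{i:-\rho\le\zeta_i\le0\}\supset I_\rho$ and $m=|I'_\rho|$. By Chernoff's inequality,
$$n\rho/(4\lambda)\le m\le n\rho/\lambda .$$
This gives the second claim, and also $m\ge Cu/4$. For (b) and (c) we condition on $\zeta$.

(b) Let $r\in\mathcal R$ with $r\ge\rho$. The set $S=\{h/r:h\in T,\ r\le\|h\|\le2r\}$ has mean width at most $2\alpha$. Put $\varphi(t)=\min\{\sigma(t-1),1\}$. For $\theta\in S$ we have $\mathbb E\varphi(\langle w_i,\theta\rangle)\ge\mathbb P(G\ge2)>0.02$. By (G4) and McDiarmid's inequality,
$$\inf_{\theta\in S}\sum_{i\in I'_\rho}\varphi(\langle w_i,\theta\rangle)\ge0.02m-4\alpha\sqrt m-\sqrt{mu}\ge0.015m .$$
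If $i\in I'_\rho\setminus I_\rho$, then $|z_i|\ge2\lambda-2$ and hence $|\langle w_i,x\rangle|\ge\lambda-2$. By Hoeffding's inequality, at most $0.005m$ indices in $I'_\rho$ have the latter property.

For $i\in I_\rho$ we have $\sigma(z_i+\langle w_i,h\rangle)\ge r\varphi(\langle w_i,h/r\rangle)$. Therefore, whenever $h/r\in S$,
$$\langle v_\rho,\Delta(h)\rangle\ge\frac{\sqrt{2\lambda/\rho}}{n}\cdot\frac{rm}{100}\ge\frac{\sqrt{\rho/\lambda}}{600}\|h\| .$$

(c) Take $\rho=\delta$ and $h\in T_{c_*\delta}$. By Cauchy–Schwarz and (G3), uniformly in $h$,
$$\sum_{i\in I_\delta}\sigma(z_i+\langle w_i,h\rangle)\le\sum_{i\in I'_\delta}|\langle w_i,h\rangle|\le\sqrt m\,\big(\alpha\delta+c_*\delta(\sqrt m+\sqrt{2u})\big)\le2c_*\delta m .$$
Multiply by $\sqrt{2K}/n$ and use $m\le n/K$.

(d) The function $W\mapsto\mathrm w(WT_r)=\mathbb E_g\sup_{h\in T_r}\langle W^{\mathsf T}g,h\rangle$ is $r$-Lipschitz in the Frobenius norm. Its mean is $\mathbb E\|g\|\cdot\mathrm w(T_r)\le\sqrt n\,\alpha r$. By (G1), it is at most $2\sqrt n\,\alpha r$. Now (G2) gives $\mathrm w(\Delta(T_r))\le3\alpha r$. Take $r=2\rho$. ∎

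### 5.2 Proof of Part (i)

For each $l$, apply Lemma 13 with $x=x_l$, $T=(\mathcal X^+\cup\mathcal X^-_l)-x_l$ and $u=\alpha^2+\log(CMJ^2/\eta)$. Its conclusions hold for all $l$ with probability at least $1-\eta/2$. Condition on such a first layer and fix $l$.

Let $E$ be the set of all $g\in\mathbb R^n$ with
$$|\langle g,\Phi(x)\rangle|\le\lambda\qquad\text{and}\qquad\sup_{h\in T_{2\rho}}|\langle g,\Delta(h)\rangle|\le24\alpha\rho\quad\text{for all }\rho\in\mathcal R .$$
By (d) and $\Delta(0)=0$, the supremum has mean at most $12\alpha\rho$. So each of the $J+1$ conditions has probability at least $1/2$, and (G6) gives $\mathbb P(g\in E)\ge2^{-J-1}$.

Put $s=30000\,\alpha\sqrt K\,v_\delta$. For $g\in E$, properties (b) and (c) give
$$\langle g-s,\Delta(h)\rangle\le(24-50)\alpha\|h\|\le-26\alpha\delta\qquad\text{if }x+h\in\mathcal X^+,$$
$$\langle g-s,\Delta(h)\rangle\ge-(24+90000c_*)\alpha\delta\ge-25\alpha\delta\qquad\text{if }x+h\in\mathcal X_l^- .$$
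Also $|\langle g-s,\Phi(x)\rangle|\le\lambda$, because $s\perp\Phi(x)$. Hence Lemma 12 applies to $\Phi(\mathcal X_l^-)$ and $\Phi(\mathcal X^+)$ with $\tau=\alpha\delta$. Each output neuron is positive on $\mathcal X_l^-$ and silent on $\mathcal X^+$ with probability
$$p\ge\frac{\alpha\delta}{2\hat\lambda}\,2^{-J-1}e^{-\|s\|^2/2}\ge\frac\lambda{\hat\lambda}\,e^{-CK\alpha^2}.$$
The probability that some component has no such neuron is at most $Me^{-p\hat n}\le\eta/2$. ∎

### 5.3 Proof of Part (ii)

Cover $\mathcal X^-$ by $M'\le K^{2d}$ balls of radius $\delta/K$ with centers in $\mathcal X^-$. At each center $x$, apply Lemma 13 with $T=2\mathbb B^d$, $\alpha=\sqrt d$ and $u=d+\log(CM'J^2/\eta)$. By assumption, $n\ge CKu^2$. The $O(J)$ further estimates below also fail with probability at most $e^{-u}$ each.

Write
$$\Delta(h)=Ah+\Gamma(h),\qquad A=\sqrt{2/n}\,\operatorname{diag}(\mathbf 1_{z_i>0})\,W .$$
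By (G3), $\|W\|_{\rm op}\le2\sqrt n$. So both $A$ and $\Phi$ are $3$-Lipschitz.

We claim that $\Gamma$ is $C\sqrt{r/\lambda}$-Lipschitz on $r\mathbb B^d$ for $r=2\rho$, $\rho\in\mathcal R$. The coordinate $[\Gamma(h)]_i$ is a $\sqrt{2/n}$-Lipschitz function of $\langle w_i,h\rangle$ that vanishes on $[-|z_i|,|z_i|]$. With $a_i=(1+\zeta_i^2/r^2)^{-1}$, we have
$$\mathbf 1\{|z_i|\le|\langle w_i,h\rangle|\}\le a_i\big(1+\langle w_i,h/r\rangle^2\big).$$
So the one-sided derivative of $\Gamma$ at $h\in r\mathbb B^d$ in a unit direction $\theta$ has squared norm at most
$$\frac2n\sum_ia_i\langle w_i,\theta\rangle^2\big(1+\langle w_i,h/r\rangle^2\big)\le\frac1n\Big(\sum_ia_i+3\sup_{\|\theta'\|\le1}\sum_ia_i\langle w_i,\theta'\rangle^4\Big).$$
Since $\mathbb Ea_i\le\pi r/(2\lambda)$, Chernoff's inequality gives $\sum_ia_i\le4nr/\lambda$. Condition on $\zeta$, and apply (G3) to $W^{\mathsf T}$ and the image of the $\ell_{4/3}$ unit ball under $\operatorname{diag}(a_i^{1/4})$. This yields
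$$\sup_{\|\theta'\|\le1}\Big(\sum_ia_i\langle w_i,\theta'\rangle^4\Big)^{1/4}\le\Big(3\sum_ia_i\Big)^{1/4}+\sqrt d+\sqrt{2u}\lesssim(nr/\lambda)^{1/4},$$
which proves the claim. By (G2), $\mathrm w(\Gamma(2\rho\mathbb B^d))\lesssim\rho\sqrt{d\rho/\lambda}$.

Condition on a first layer with all these properties, and fix a center $x$. Let $E$ be the set of all $g$ with
$$|\langle g,\Phi(x)\rangle|\le\lambda,\qquad\|A^{\mathsf T}g\|\le\sqrt{d/K},\qquad\sup_{\|h\|\le2\rho}|\langle g,\Gamma(h)\rangle|\le C\rho\sqrt{d\rho/\lambda}\quad(\rho\in\mathcal R).$$
The second condition has probability at least $\mathbb P(3|G|\le K^{-1/2})^d\ge K^{-d}$. By Markov's inequality and (G6), $\mathbb P(g\in E)\ge K^{-d}2^{-J-1}$. For an absolute constant $C_1$, every $g\in E$ satisfies
$$|\langle g,\Delta(h)\rangle|\le C_1\rho\sqrt{d\rho/\lambda}\qquad\text{for }\|h\|\le2\rho,\ \rho\in\mathcal R .$$

Put $\tau=C_1\delta\sqrt{d/K}$ and $s=2400\,C_1\sqrt d\,\sum_{\rho\in\mathcal R}v_\rho$. By (a), $\|s\|^2\lesssim dJ\lesssim d\log K$. Let $g\in E$.

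If $x+h\in\mathcal X^+$, choose $\rho$ with $\rho\le\|h\|\le2\rho$. Then (b) gives $\langle g-s,\Delta(h)\rangle\le-3\tau$. If $\|h\|\le\delta/K$, then
$$\langle g-s,\Delta(h)\rangle\ge-\tau-3\|s\|\delta/K\ge-2\tau,$$
because $K$ is large. Lemma 12 now gives $p\ge(\lambda/\hat\lambda)K^{-Cd}$ for each ball of the cover. We conclude as in part (i). ∎

## 6 Wide Deep Networks (Theorem 5)

### 6.1 Propagation of Distances

Let $\Psi=\Phi_L\circ\dots\circ\Phi_1$. For inputs $y,y'$ of squared norm $q_{l-1}$ and squared distance $D$, let $f_l(D)=\mathbb E\|\Phi_l(y)-\Phi_l(y')\|^2$. Put $Q_l=f_l\circ\dots\circ f_1$, $Q_0(D)=D$ and $Q=Q_L$.

**Lemma 14.** Each $f_l$, and hence $Q$, is increasing and concave, vanishes at $0$, and has derivative $1$ there. Moreover, $Q\le C/\kappa^2$, and for $0<D<4$,
$$Q'(D)^2\le-\frac{\sqrt{2\pi D}}{\kappa}\,Q''(D)\le(1-D/4)^{-1/2}.$$

**Proof.** Let $Z,Z'$ be the pre-activations of one neuron at $y,y'$. Then $f_l=2q_l-4\,\mathbb E\sigma(Z)\sigma(Z')$. Given the bias, $(Z,Z')$ is Gaussian with covariance $q_{l-1}-D/2$. Differentiation with respect to the covariance differentiates both factors (Price, 1958). Hence $f_l'=2\,\mathbb P(Z>0,Z'>0)\in[0,1]$, and $-f_l''$ is the joint density of $(Z,Z')$ at the origin.

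The variables $Z-Z'$ and $(Z+Z')/2$ are independent. So
$$-f_l''(D)=p_l(D)/\sqrt{2\pi D},$$
where $p_l(D)$ is the density at zero of $\sqrt v\,G+b$, with $v=q_{l-1}-D/4$. This density decreases in $v$, while its product with $\sqrt v$ is nondecreasing. Thus $p_l(D)\ge\kappa_l$, and $p_l(D)\le\kappa_l(1-D/4)^{-1/2}$ for $D<4$.

The chain rule gives
$$-Q''=\sum_l\frac{p_l(Q_{l-1})}{\sqrt{2\pi Q_{l-1}}}\,(Q_{l-1}')^2\prod_{j>l}f_j'(Q_{j-1}).$$
Both bounds on $Q''$ follow, since $DQ'_{l-1}\le Q_{l-1}\le D$ and all first derivatives lie in $[0,1]$.

Finally, integrating twice gives $f_l(D)\le D-c_3\kappa_lD^{3/2}$, where $c_3=4/(3\sqrt{2\pi})$. Hence $f_l(D)^{-1/2}\ge D^{-1/2}+c_3\kappa_l/2$. Iterating yields $Q^{-1/2}\ge c_3\kappa/2$. ∎

**Lemma 15.** Fix at most $N^3$ points on the unit sphere and $\nu\in(0,1)$. If $\min_ln_l\ge(2Lq_L/\nu)^C\log N$, then with probability at least $1-N^{-2}$ all pairs of these points satisfy
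$$\big|\,\|\Psi(y)-\Psi(y')\|^2-Q(\|y-y'\|^2)\,\big|\le\nu .$$

**Proof.** Put $\nu'=\nu/(10L^2)$. Condition on the layers before $\Phi_l$, and suppose that all its inputs have norm at most $2\sqrt{q_L}$. By Bernstein's inequality, all norms and distances of the outputs are within $\nu'$ of their root mean squares, except with probability $1/(LN^2)$.

We have $\mathbb E\|\Phi_l(y)\|^2=\|y\|^2+\lambda_l^2/3$. By induction, the norms after layer $l$ are within $l\nu'$ of $\sqrt{q_l}$. This justifies the supposition.

The root mean square of $\|\Phi_l(y)-\Phi_l(y')\|$ is a pseudometric, and by the symmetry of $(W,b)$ it is at most $\|y-y'\|$. On the sphere of radius $\sqrt{q_{l-1}}$ it equals $\sqrt{f_l(\|y-y'\|^2)}$. This is a $1$-Lipschitz function of $\|y-y'\|$, because $Df_l'(D)\le f_l(D)$ and $f_l'\le1$.

Let $\mathcal E_l$ be the largest deviation of a distance after layer $l$ from the corresponding value of $\sqrt{Q_l}$. Projecting the inputs radially onto that sphere shows that $\mathcal E_l\le\mathcal E_{l-1}+4(l-1)\nu'+\nu'$. Hence $\mathcal E_L\le2L^2\nu'=\nu/5$. The claim follows since $Q\le4$. ∎

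### 6.2 Auxiliary Points

We may take $\varepsilon$ small and prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$. Define
$$D_0=\varepsilon^2\min\{1,\kappa^{-2}\},\qquad r(a)=\gamma\kappa\sqrt a+a/4 .$$
Then $r(\delta^2)=1/\beta$, $r(D_0)\gtrsim\varepsilon^2$ and $\min\{\delta^2,D_0\}\ge(\varepsilon/\Lambda)^2$.

Append $N$ new input coordinates $e_1,\dots,e_N$, together with independent Gaussian columns of the first weight matrix. This does not change the network on the data. For a unit vector $x$ in the original space and $a\in(0,1]$, let
$$x_{a,j}=(1-a/2)\,x+\sqrt{a-a^2/4}\;e_j .$$
These are unit vectors at squared distance $a$ from $x$. If $y\perp e_j$ is a unit vector with $\|y-x\|^2=D$, then $\|y-x_{a,j}\|^2=a+D-aD/2$. On the event of Lemma 15, polarization therefore gives
$$\langle\Psi(x_{a,j})-\Psi(x),\Psi(y)-\Psi(x)\rangle=H_a(D)+O(\nu), \tag{4}$$
where
$$H_a(D)=\tfrac12\big(Q(a)+Q(D)-Q(a+D-aD/2)\big).$$
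We take $\nu=(\varepsilon/\Lambda)^{10}$ and may assume $N\ge1/\nu$.

By concavity, $H_a$ is nondecreasing on $[0,2]$, and $H_a(0)=0$. For $D\ge2$, monotonicity of $Q$ gives $H_a(D)\ge Q(a)/2=H_a(2)$. Hence
$$H_a\ge0,\qquad H_a(D)\ge H_a(a)\quad\text{for }D\ge a. \tag{5}$$

On $(0,2D_0]$, Lemma 14 gives $Q'=1-O(\varepsilon)$ and $-Q''(D)=(1+O(\varepsilon))\kappa/\sqrt{2\pi D}$. For $a\le D\le D_0$ it follows that
$$\begin{aligned}2H_a(D)&=-\int_0^a\!\!\int_0^DQ''(s+t)\,dt\,ds+\int_{a+D-aD/2}^{a+D}Q'(t)\,dt\\&=(1+O(\varepsilon))\Big[c_3\kappa\big((a+D)^{3/2}-a^{3/2}-D^{3/2}\big)+\frac{aD}2\Big].\end{aligned}$$
For $t\ge1$ we have $(1+t^2)^{3/2}-1-t^3\ge2(\sqrt2-1)t$. Indeed, equality holds at $t=1$, and the left side has derivative at least $3(\sqrt2-1)$. Taking $t=\sqrt{D/a}$ and using $\gamma=(\sqrt2-1)c_3$, we obtain
$$H_a(a)=(1+O(\varepsilon))\,a\,r(a),\qquad H_a(D)\ge(1-O(\varepsilon))\sqrt{aD}\;r(a)\qquad(a\le D\le D_0). \tag{6}$$

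### 6.3 Proof of Theorem 5

**(i)** Apply Lemma 15 to the data and to all points $x_{a,j}$ with $x\in\mathcal X^-$ and $a\in\{\delta^2,D_0\}$. Condition on its event and fix $x\in\mathcal X^-$. For $y\in\mathcal X^+$, write $\Delta_y=\Psi(y)-\Psi(x)$ and $D=\|y-x\|^2\ge\delta^2$. Then
$$\|\Delta_y\|=(1+O(\varepsilon))\sqrt{Q(D)}\ge\varepsilon/(3\Lambda).$$

Define
$$s_a=\frac1{N\sqrt a\,r(a)}\sum_{j=1}^N\big(\Psi(x_{a,j})-\Psi(x)\big).$$
Note that $\sqrt a\,r(a)\ge(\varepsilon/\Lambda)^3/4$. If $a\le D_0$, then (4), (6) and $N\ge1/\nu$ give
$$\|s_a\|^2=\frac{1+O(\varepsilon)}{r(a)},\qquad\langle s_a,\Delta_y\rangle=\frac{H_a(D)}{\sqrt a\,r(a)}+O\big((\varepsilon/\Lambda)^7\big).$$
The last fraction is always nonnegative, and we can bound it below in two ranges.

- For $a=\delta^2\le D\le D_0$, it is at least $(1-O(\varepsilon))\sqrt{Q(D)}$, by (6).
- For $a=D_0\le D$, it is at least $\sqrt{D_0}/2\gtrsim\varepsilon\sqrt{Q(D)}$, by (5), (6) and Lemma 14.

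Let $s=(1+C\varepsilon)s_{\delta^2}+(C/\varepsilon)s_{D_0}$, omitting the first term if $\delta^2>D_0$. Then
$$\langle s,\Delta_y\rangle\ge\|\Delta_y\|\quad\text{for all }y\in\mathcal X^+,\qquad\|s\|^2\le(1+O(\varepsilon))\beta+C'_\varepsilon,$$
where $C'_\varepsilon$ depends only on $\varepsilon$.

Put $t=\sqrt{2\log(4N)}$. Let $E$ be the set of all $g$ with $|\langle g,z\rangle|\le t\|z\|$ for $z=\Psi(x)$ and for every $z=\Delta_y$. A union bound gives $\mathbb P(g\in E)\ge1/2$.

Apply Lemma 12 with the shift $(t+1)s$ and $\tau=\varepsilon/(3\Lambda)$. Its condition on $\hat\lambda$ holds because $\beta\le\Lambda^2$ and $\|\Psi(x)\|\le\Lambda$. Since $(t+1)^2/2=(1+O(\varepsilon))\log N$, each output neuron is selective for $x$ with probability at least
$$\hat\lambda^{-1}N^{-(1+O(\varepsilon))\beta-2C'_\varepsilon-1}.$$
A union bound over $x\in\mathcal X^-$ completes the proof.

**(ii)** Take $\mathcal X^-=\{x\}$ and $\mathcal X^+=\{x_{\delta^2,j}:j<N\}$. If $\delta^2>D_0$, then $\beta\lesssim\varepsilon^{-2}$ and the claim is empty for large $C_\varepsilon$.

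Otherwise, condition on the event of Lemma 15. By (4) and (6), the normalized increments $\Delta_y/\|\Delta_y\|$ have pairwise inner products at most $\varrho=(1+O(\varepsilon))/\beta<1$. A selective neuron must satisfy $\langle\hat w,\Delta_y\rangle<0$ for all $y$. Let $G_0,G_1,\dots$ be independent standard normal variables. By (G5), this event has probability at most
$$\mathbb P\Big(\sqrt{1-\varrho}\,\max_{1\le j<N}G_j\le\sqrt\varrho\,G_0\Big)\le\mathbb P\Big(\max_{1\le j<N}G_j\le t\Big)+\exp\Big(-\frac{t^2(1-\varrho)}{2\varrho}\Big)$$
for every $t>0$.

Choose $t=\sqrt{2(1-\varepsilon)\log N}$. Since $N\ge\Lambda^{C_\varepsilon}$ and $\beta\le\Lambda^2$, the first term is at most $\exp(-N^{\varepsilon/2})\le N^{-\beta}$. The second is at most $N^{1-(1-O(\varepsilon))\beta}$. A union bound over the $\hat n$ neurons gives the claim. ∎

## 7 Proofs of Special-Case Results

### 7.1 Proof of Theorem 2

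The classes have local complexity $(M,\alpha)$ with $M\le2N$ and $\alpha=\sqrt{2\log(4N)}$. So (i) follows from Theorem 10(i). Part (ii) is Theorem 8 with $k=1$. ∎

### 7.2 Proof of Theorem 3

Part (ii) is contained in Theorem 8(ii). For (i), let $\mathcal X^-=\{x\}$. Apply Lemma 13 with $T=(\mathcal X^+-x)\cup\{0\}$ and $u=\alpha^2=2\log(4N)$. With probability at least $0.99$, its conclusions hold and $\|\Delta(h)\|\le3\|h\|$ for all $h\in T$. Condition on this event.

Put $v=v_\delta/\|v_\delta\|$ and $t=C\sqrt{K\log N/k}$. Call an output neuron $(\hat w,\hat b)$ *good* if
$$\langle\hat w,v\rangle\ge t,\qquad|\langle\hat w,\Phi(x)\rangle|\le\lambda,\qquad-\delta\le\langle\hat w,\Phi(x)\rangle+\hat b\le0 .$$
Since $v\perp\Phi(x)$, this has probability at least $\mathbb P(G\ge t)\,\delta/(4\hat\lambda)$. By the assumptions on $\hat n$ and $k$, there are $k$ good neurons with probability at least $0.99$.

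Given that a neuron is good, the component of $\hat w$ orthogonal to $v$ is a Gaussian vector conditioned on an event of probability at least $1/2$. By Lemma 13(b), a good neuron is therefore silent at a given $y\in\mathcal X^+$ with probability at most
$$2\,\mathbb P\Big(3G\ge\frac{t}{600\sqrt K}-1\Big)\le N^{-2/k}.$$
So, except with probability $2/N$, the sum of the first $k$ good neurons is positive on $\mathcal X^+$. It vanishes at $x$, and hence its negative separates the classes. ∎

### 7.3 Proof of Theorem 4

By (G2), the classes have local complexity $(M,\omega/\delta)$ with $\log M\lesssim\omega^2/\delta^2$. So (i) follows from Theorem 10(i).

For (ii), let $N=\lfloor\frac12\exp(\omega^2/(4\delta^2))\rfloor\ge K^3$. Let $\mathcal X^-=\{0\}$, and let $\mathcal X^+$ be the union of the edges of the cross-polytope with vertices $\pm\sqrt2\,\delta e_j$, $j\in[N]$. These sets are $\delta$-separated, and their union has mean width at most $2\delta\sqrt{\log(2N)}\le\omega$.

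We show that, almost surely, exact separation forces a single output neuron to separate the classes. The result then follows from Theorem 8, applied to the vertices with $k=1$. The argument uses the familiar fact that distinct ReLU kinks cannot cancel (see, e.g., He et al., 2020).

All pre-activations are continuous and piecewise affine on the connected graph $\mathcal X^+$. Reveal the neurons one at a time, starting with the first layer. Each bias has a density. So, almost surely, each pre-activation has finitely many zeros on $\mathcal X^+$, and none of them is a vertex or a zero of an earlier pre-activation.

At such a zero the neuron has a kink, while all other neurons of its layer are locally affine. Consider a linear combination of the neurons of one layer that is constant on $\mathcal X^+$. It can involve only neurons whose pre-activation has no zero on $\mathcal X^+$, and hence has constant sign there.

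Now let an affine readout vanish on $\mathcal X^+$, and suppose that no single output neuron separates the classes. Then each neuron involved is either zero on all of $\mathcal X^+\cup\{0\}$ or positive on all of it. On this set, the readout thus coincides with an affine function of $\Phi$.

Apply the same observation to the first layer. An affine pre-activation with constant sign on $\mathcal X^+$ has that sign at $0\in\operatorname{conv}\mathcal X^+$ too. So on $\mathcal X^+\cup\{0\}$ the readout coincides with an affine function of the input. It therefore vanishes at $0$, and the separation is not exact. ∎

### 7.4 Proof of Theorem 6

Theorem 10(ii) extends to sets in a ball of radius $R$: divide the data by $R$, and multiply the resulting maximal biases by $R$. We apply it, with $\eta=0.05$, to the images of the classes under a first layer $\Phi_0$.

**(i)** Give $\Phi_0$ width $20$ and maximal bias $\lambda_0=C\sqrt{\log N}$. With probability at least $1/5$, a neuron $(w,b)$ satisfies all of the following:

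- $b\ge\lambda_0/2$;
- $|\langle w,x\rangle|\le\lambda_0/2$ for all data points $x$;
- $|\langle w,x-y\rangle|\ge\delta/(10N^2)$ for all $x\in\mathcal X^-$ and $y\in\mathcal X^+$.

Such a neuron is affine on the data. So, with probability at least $0.95$, the images are $c\delta/N^2$-separated and lie in $3\lambda_0\mathbb B^{20}$. Theorem 10(ii) with $d=20$ gives the claim.

**(ii)** Give $\Phi_0$ width $m=\lceil C\omega^2/\delta^2\rceil$ and no bias. For data points $x,y$, let
$$Z(x,y)=\frac1m\sum_{i=1}^m\big|\sigma(\langle w_i,x\rangle)-\sigma(\langle w_i,y\rangle)\big|\le\|\Phi_0(x)-\Phi_0(y)\| .$$
By symmetry, $\mathbb EZ(x,y)=\frac12\mathbb E|\langle w_1,x-y\rangle|=\|x-y\|/\sqrt{2\pi}$. Applying (G4), with one contraction for $|\cdot|$ and one for $\sigma$, gives
$$\mathbb E\sup_{x,y}\big(\mathbb EZ(x,y)-Z(x,y)\big)\le4\omega/\sqrt m .$$
The supremum is nonnegative, since $x=y$ is allowed. By Markov's inequality and (G3), with probability at least $0.95$ the images are $\delta/4$-separated and lie in $3\mathbb B^m$. Theorem 10(ii) with $d=m$ and $K\asymp1/\delta$ gives the claim. ∎
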